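# Tight Multi-pass Streaming Bounds for Multi-armed Bandits Exploration with Known Instance Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when $n$ arms arrive in a worst-case order. The algorithm makes $P$ passes, stores $m$ arms (statistics are free), and is given an upper bound $H$ on the instance complexity $\sum_{i\ge2}\Delta_{[i]}^{-2}$. Assadi and Wang [NeurIPS 2022] showed that one pass with sublinear memory cannot reach the instance-sensitive sample complexity, even if all the gaps are known.

We determine the trade-off for every $P$ and $m$, up to absolute constants. For success probability $2/3$, large $n$ and $H\ge n^2$, the optimal number of pulls is $\Theta(H\cdot(R^*+\log\log n))$. Here $R^*$ is an explicit function of $n,m,P$ whose exponents are given by the Pell numbers. With one stored arm, $R^*=n,\ n^{1/4},\ n^{1/11},\ n^{1/28},\dots$ for $P=1,2,3,4,\dots$. In this setting, $(1+o(1))\log_{1+\sqrt2}\log n$ passes are therefore necessary and sufficient for $H\cdot\mathrm{polylog}(n)$ pulls with polylogarithmic memory.

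The upper bound holds for every $H$. Once $R^*$ exceeds a constant, the $\Omega(R^*H)$ lower bound persists when every gap is known to within 1%. In contrast, if the gaps are known exactly, then two passes, one stored arm and $O(H\log\log n)$ pulls suffice.

## 1 Introduction

Pure exploration in multi-armed bandits (MABs) asks for the arm with the largest mean among $n$ arms with unknown reward distributions. Let $\Delta_{[i]}$ be the gap between the means of the best and the $i$-th best arm of an instance $I$. The difficulty of $I$ is governed by

$$H(I):=\sum_{i=2}^n\frac1{\Delta_{[i]}^2}.$$

If all arms are available at all times, $O(\mathbf H_2)$ pulls suffice for constant success probability, where $\mathbf H_2:=\sum_{i\ge2}\Delta_{[i]}^{-2}\log\log(1/\Delta_{[i]})$ [KKS13]. In the streaming model of [AW20], the arms arrive one at a time, and only the arriving arm and a few stored arms can be pulled.

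Assadi and Wang [AW22] asked whether such instance-sensitive bounds survive in a single pass. Their answer has two sides.

- In a worst-case order, $o(n)$ memory forces $\omega(\mathbf H_2)$ pulls, even if all the gaps are known (their Theorem 4).
- If the order is random and both $\Delta_{[2]}$ and the instance complexity are known, one stored arm and $O(\mathbf H_2+\mathrm{poly}(\log n/\Delta_{[2]}))$ pulls suffice (their Theorem 5).

Later work allowed several passes but gave the algorithm less information. With no side information, about $\log(1/\Delta_{[2]})$ passes are necessary and sufficient [JHTX21, AW24]. With $\Delta_{[2]}$ known, Karpov and Wang [KW25] achieved $O(H(I)\,n^{2/P}\log(nP))$ pulls in $P$ passes. They also showed that a polylogarithmic overhead needs $\Omega(\log n/\log\log n)$ passes, unless the memory is nearly linear.

Both multi-pass lower bounds rely on the algorithm not knowing how many pulls it can afford. This leaves the following question.

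> *If the instance complexity is known and the order is worst-case, what is the optimal trade-off between passes, memory and pulls?*

### 1.1 Our Contributions

Let $T(n,m,P,H)$ be the least budget of pulls with which a $P$-pass algorithm that stores $m$ arms finds the best arm with probability at least $2/3$. This must hold for every $n$-arm instance with rewards in $[0,1]$ and $H(I)\le H$, in every order. The algorithm knows $n$ and $H$.

Let $\pi_0=0$, $\pi_1=1$ and $\pi_{j+1}=2\pi_j+\pi_{j-1}$ be the Pell numbers, and define

$$R^*=R^*(n,m,P):=\max\left\{1,\ \min\left\{\Big(\frac{n}{m^{\pi_P}}\Big)^{\frac1{\pi_{P+1}-1}},\ \Big(\frac{n}{m^{\pi_P+\pi_{P-1}}}\Big)^{\frac1{2\pi_P-1}}\right\}\right\}.$$

**Theorem 1 (Main result).** *For all sufficiently large $n$, all $m,P\ge1$ and all $H\ge n^2$,*

$$T(n,m,P,H)=\Theta\big(H\cdot(R^*+\log\log n)\big).$$

*The hidden constants are absolute.*

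| Passes $P$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $R^*$ with one stored arm | $n$ | $n^{1/4}$ | $n^{1/11}$ | $n^{1/28}$ | $n^{1/69}$ |
| Memory at which $R^*$ reaches $1$ | $n$ | $n^{1/3}$ | $n^{1/7}$ | $n^{1/17}$ | $n^{1/41}$ |

Since $\pi_P=\Theta((1+\sqrt2)^P)$, Theorem 1 also settles the number of passes under the same assumptions. If $m$ and $R^*$ are polylogarithmic, then $\pi_P=\Omega(\log n/\log\log n)$. Conversely, $\pi_{P+1}\ge1+\log_2n$ gives $R^*\le2$. So $(1+o(1))\log_{1+\sqrt2}\log n$ passes are necessary for $H\cdot\mathrm{polylog}(n)$ pulls with polylogarithmic memory. That many passes already give $O(H\log\log n)$ pulls with one stored arm.

The main term of the lower bound withstands much more side information.

**Theorem 2 (Lower bound).** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Suppose $H\ge n^2$ and $c_\eta R^*\ge1$. Then there are numbers $d_2,\dots,d_n$ and a distribution over streams of $n$ Bernoulli arms such that:*

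1. *Every stream satisfies $H/4\le H(I)\le H$, $\Delta_{[2]}=d_2$, and $d_i\le\Delta_{[i]}\le(1+\eta)d_i$ for all $i$. If $P=1$, all streams have exactly the same gaps.*
2. *Every $P$-pass algorithm with a memory of $m$ arms and at most $c_\eta R^*H$ pulls succeeds with probability at most $1/3$.*

For $P=1$, this is the $n/m$ overhead that underlies Theorem 4 of [AW22]. For $P\ge2$, we know of no earlier sample-memory lower bound when the instance complexity is given.

**Theorem 3 (Upper bound).** *For all $n\ge3$, all $m,P\ge1$ and every $H\ge n-1$, we have $T(n,m,P,H)=O(H\cdot(R^*+\log\log n))$.*

The condition on $H$ is no restriction, since gaps are at most $1$. Unlike Theorem 5 of [AW22], this algorithm needs neither a random order nor $\Delta_{[2]}$, and it has no additive $\mathrm{poly}(1/\Delta_{[2]})$ term. It pays in passes or memory, as Theorem 2 shows it must. Compared with [KW25], which is given $\Delta_{[2]}$ rather than $H$, the exponent of $n$ drops from $2/P$ to $\Theta((1+\sqrt2)^{-P})$.

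Finally, the slack $\eta$ in Theorem 2 cannot be removed for $P\ge2$.

**Theorem 4 (Exact gaps).** *Suppose $n\ge3$, and the algorithm is given $H\ge H(I)$ and the exact value of $\sum_{i\ge2}\Delta_{[i]}$. Then two passes, one stored arm and $O(H\log\log n)$ pulls find the best arm with probability at least $2/3$, in every order.*

All our results concern constant success probability. As in [AW24] and the main model of [KW25], memory counts arms only. Our algorithm records one number for each arm it examines in the current pass.

### 1.2 Our Techniques

The lower bound starts from the staircase of similar blocks in Theorem 4 of [AW22]. We scatter a hard instance for one pass fewer inside the highest block, and then eliminate the first pass. Pass elimination is a standard method, used for streaming regret in [AKP22]. The new point is that the recursion has two coupled parameters: the number of arms of the inner instance, and the range of their means. Their interaction produces the Pell numbers.

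The algorithm shrinks the same two parameters. Each pass subsamples the arms and tests them at geometrically finer scales, as in [KKS13, AW22]. The tests use a threshold that is pushed upward by an inverse-square potential. This potential resembles the barrier of [BSS12] and the normalization of the INF forecaster [AB09]. We also use a variant of the randomized-margin routine of [JHTX21].

### 1.3 Related Work

Doubly logarithmic factors in exploration go back to [Far64]. Chen and Li [CL15] proved an $\Omega(H(I)\log\log n)$ lower bound on some instances, for offline algorithms that must be correct on all inputs. The related gap-entropy conjecture was recently resolved [AKL26, YZZ26]. Our algorithms need to be correct only when $H(I)\le H$, so in Section 3.2 we adapt the argument of [CL15] to this promise.

## 2 Technical Preliminaries

**The model.** The $i$-th arm of the stream has i.i.d. rewards in $[0,1]$ with mean $\mu_i$. The best arm is unique and has mean $\mu^*$. Every pass presents the arms in the same order. The algorithm may pull the arriving arm and up to $m$ stored arms, and a discarded arm is unavailable until its next arrival. The output is an index. A budget of $T$ pulls is enforced on every input, by halting if necessary. Logarithms are natural unless a base is shown.

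**Proposition 2.1 (Hoeffding).** *If $X$ is the average of $t$ independent variables in $[0,1]$ and $x>0$, then each of $\Pr(X\ge\mathbb EX+x)$ and $\Pr(X\le\mathbb EX-x)$ is at most $e^{-2tx^2}$.*

**Proposition 2.2 (cf. [KCG16]).** *Run an algorithm with a bounded number of pulls up to a stopping time, on Bernoulli instances $\mu$ and $\mu'$. Assume $\mu_i,\mu_i'\in[1/4,3/4]$ whenever $\mu_i\ne\mu_i'$. Let $Q,Q'$ be the laws of the transcript, and let $T_i$ count the pulls of arm $i$. Then*

$$D_{\rm KL}(Q\|Q')\le6\sum_i\mathbb E_\mu[T_i]\,(\mu_i-\mu_i')^2.$$

*Moreover, $\delta_{\rm TV}(Q,Q')\le\sqrt{D_{\rm KL}(Q\|Q')/2}$, and $D_{\rm KL}(Q\|Q')\ge Q(F)\log(1/Q'(F))-\log2$ for every event $F$.*

Both of our bounds reach $R^*$ through one recurrence. For $R\ge1$, define

$$N_{-1}(R)=0,\qquad N_0(R)=1,\qquad N_{j+1}(R)=R\,N_j(R)^2\cdot\max\{m,\ R\,N_{j-1}(R)\}.$$

**Claim 2.3.** *$R^*$ is the least $R\ge1$ with $N_P(R)\ge n$. If $R^*>1$, then $N_P(R^*)=n$.*

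*Proof.* Put $u_0=\max\{R,m\}$, and $u_j=RN_j(R)$ for $j\ge1$. Then $u_1=R^2m$ and $u_{j+1}=u_j^2u_{j-1}$ for $j\ge1$. Hence $u_P=u_1^{\pi_P}u_0^{\pi_{P-1}}$, that is,

$$N_P(R)=\max\{R^{\pi_{P+1}-1}m^{\pi_P},\ R^{2\pi_P-1}m^{\pi_P+\pi_{P-1}}\}.$$

This function is continuous and increasing in $R$. Solving for $R$ gives the claim. ∎

We also need to estimate the largest mean in a stream. The next routine is a variant of Algorithm 1 of [JHTX21]. We include a proof for completeness.

**Proposition 2.4.** *For $w>0$ and $\gamma\in(0,1/2]$, there is a single-pass routine $\mathrm{MAX}(w,\gamma)$ that stores no arms and need not know the length of its stream. On $k\ge1$ arms with largest mean $\nu$, it makes $O(k(1+w^{-2}\log(1/\gamma)))$ pulls in expectation. With probability at least $1-\gamma$, it returns $z\in[\nu-6w,\nu]$.*

*Proof.* Let $\kappa=\lceil w^{-2}\log(600/\gamma)\rceil$ and $\epsilon=e^{-\kappa w^2}\le\gamma/600$. Start with $z=0$ and a counter $u=1$, and treat each arm as follows.

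1. Let $J=1+\lceil\log_2u\rceil$. Set $\alpha=3w$ with probability $1/J$, and $\alpha=5w$ otherwise.
2. Pull the arm in batches of $\kappa$, and let $X_t$ be its average after $t$ batches. As soon as $X_t<z+\alpha$, reject it and increment $u$.
3. If it passes $J$ batches, accept it, and set $z\leftarrow X_J-2w$ and $u\leftarrow1$.

At the end, return $z$. Each acceptance raises $z$ by at least $w$. Call an arm with mean $\mu$ *steady* if $X_t\ge\mu-w$ for all $t$. This fails with probability at most $\sum_t\epsilon^{2t}\le\epsilon$.

*Lower estimate.* If an arm of mean $\nu$ is steady, then $z\ge\nu-6w$ after it is processed, whether it is accepted or rejected.

*Upper estimate.* Give an arm the class $d=\lfloor(\nu-\mu)/w\rfloor$. To push $z$ above $\nu$, it needs $X_J>\mu+(d+2)w$. This has conditional probability at most $\epsilon^{2J(d+2)^2}\le\epsilon u^{-2}2^{-d}$. We sum this bound over the arms that arrive while $z\le\nu$. They are of two kinds.

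- If $\nu-z\le(d+7)w$, then $2^{-d}\le2^{7-(\nu-z)/w}$. Summing over $u$ and over the successive values of $z$ gives at most $512\epsilon$.
- If $\nu-z>(d+7)w$ and the arm is steady, then it is accepted and leaves $\nu-z<(d+4)w$. No later arm of class $d$ is of this kind. So each class has at most two such arms in expectation, and these arms contribute at most $4\epsilon$ in total.

The overall failure probability is at most $517\epsilon\le\gamma$.

*Pulls.* An arm with $\mu\le z+4w$ costs at most $J\kappa/J+\kappa(1+\sum_t\epsilon^{2t})\le3\kappa$ in expectation. Any other arm is accepted with probability at least $1/(2J)$, so it costs at most $J\kappa\le2\kappa J^2\Pr(\text{accept})$. Finally, $J^2\le5u$, and the values of $u$ at acceptances sum to at most $k$. The expected total is $O(k\kappa)$. ∎

## 3 Lower Bounds

### 3.1 Proof of Theorem 2

#### The high-level idea

Ignore constants, and measure means in units of $H^{-1/2}$. Suppose we have a hard instance for $j$ passes, with $a$ arms whose means span a range $h$. Build a staircase of $k$ blocks, each consisting of $s$ equal arms, with step $\sqrt s$. This step keeps the complexity at $O(H)$. Now scatter the old instance inside the highest block, one step above it.

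During the first pass, the algorithm cannot recognize the highest block until that block is over. With a budget of $RH$, it spends about $RH/k$ pulls there, and an $a/s$ fraction of them reach the hidden arms. If $s\ge h^2$, these pulls carry $O(Ra/k)$ bits of information. If $s\gg ma$, the algorithm also fails to store a hidden arm. So the first pass is wasted when $k\approx Ra$ and $s\approx\max\{h^2,ma\}$. The new instance has $ks$ arms and range $k\sqrt s$, which gives the recurrence of Section 2.

#### The formal proof

Let $A=\lceil10^5/\eta^2\rceil$, $c_\eta=1/(8A^6)$ and $\rho=\lfloor R^*/(4A^6)\rfloor$. Then $\rho\ge c_\eta R^*\ge1$, so it suffices to treat a budget of $\rho H$ pulls. Set $n_0=4$, $k_{-1}=0$ and $h_0=\sqrt{12/H}$. For $j\ge0$, define

$$k_j=A^{j+1}\rho\,n_j,\qquad s_j=A^{j+1}n_j\max\{m,k_{j-1}\},\qquad n_{j+1}=k_js_j,$$

$$g_j=\sqrt{2^{j+3}s_j/H},\qquad h_{j+1}=4k_jg_j.$$

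**Claim 3.1.** *We have $n_P\le n$, $h_P\le1/4$, and $h_j\le\eta g_j$ for all $j$.*

*Proof.* Let $R=4A^6\rho\le R^*$ and $N_j=N_j(R)$. We show by induction that $n_j\le4A^{-4j}N_j$, which holds for $j=0$. The bound on $n_j$ gives $k_j\le A^{-3j-5}RN_j\le RN_j$. Therefore

$$n_{j+1}\le A^{-3j-5}RN_j\cdot A^{j+1}\cdot4A^{-4j}N_j\cdot\max\{m,RN_{j-1}\}\le4A^{-4(j+1)}N_{j+1}.$$

By Claim 2.3, $n_P\le4A^{-4P}n\le n$.

For $j\ge1$, we have $h_j^2=2^{j+6}k_{j-1}n_j/H$. Since $k_{P-1}\le n_P$ and $H\ge n^2$, this gives $h_P^2\le2^{P+10}A^{-8P}\le1/16$. Since $s_j\ge An_jk_{j-1}$, it also gives $h_j^2/g_j^2\le8/A\le\eta^2$. Finally, $h_0^2/g_0^2=3/(2s_0)\le\eta^2$. ∎

> **A hard distribution $\mathcal D_j(\theta)$ for $j$ passes, with base level $\theta$**
>
> $\mathcal D_0(\theta)$ has four arms. A uniformly random one has mean $\theta+h_0$, and the others have mean $\theta$. To sample from $\mathcal D_{j+1}(\theta)$:
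>
> 1. Form $k_j$ consecutive blocks of $s_j$ arms each. Draw $J\in[k_j]$ uniformly.
> 2. Give the arms of block $\beta$ the mean $\theta+(k_j+\beta)g_j$ if $\beta\le J$, and the mean $\theta+\beta g_j$ if $\beta>J$.
> 3. Let $\theta'=\theta+(k_j+J+1)g_j$. If $j+1=P$, append $n-n_P$ *tail arms* of mean $\theta'-1/2$.
> 4. Draw a uniformly random set $S$ of $n_j$ positions in block $J$. Overwrite them, in order, with an independent *inner instance* from $\mathcal D_j(\theta')$.

By induction, all means in $\mathcal D_j(\theta)$ outside the tail lie in $[\theta,\theta+h_j]$. Our distribution is $\mathcal D_P(1/2)$, so these means lie in $[1/2,3/4]$. We make three observations, which prove part 1 of the theorem.

(i) The best arm belongs to the inner instance at every level. In the construction of $\mathcal D_{j+1}$, we thus have $0\le\mu^*-\theta'\le h_j\le\eta g_j$.

(ii) Whatever $J$ is, the blocks lie at distances $g_j,2g_j,\dots,k_jg_j$ below $\theta'$. The nearest block has $s_j-n_j$ arms that are not overwritten, and every other block has $s_j$. The tail lies at distance $1/2$ below its $\theta'$. Let the $d_i$ be these distances, over all levels and with these multiplicities, together with three copies of $h_0$, in sorted order. By (i), $d_i\le\Delta_{[i]}\le(1+\eta)d_i$ and $\Delta_{[2]}=d_2=h_0$. If $P=1$, then $\mu^*-\theta'=h_0$ always, so the gaps are fixed.

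(iii) The innermost instance contributes exactly $H/4$ to $H(I)$. The blocks of $\mathcal D_{j+1}$ contribute at most $2s_j/g_j^2=2^{-j-2}H$. The tail contributes at most $4n\le H/4$. Hence $H/4\le H(I)\le H$.

For part 2, let $\sigma_j$ be the supremum of the success probability on $\mathcal D_j(\theta)$. The supremum ranges over all $\theta$ with $[\theta,\theta+h_j]\subseteq[1/2,3/4]$, and all $j$-pass algorithms with memory $m$ and budget $\rho H$. A zero-pass algorithm sees no arm, so $\sigma_0=1/4$.

**Lemma 3.2 (Pass elimination).** *For $0\le j<P$,*

$$\sigma_{j+1}\le\sigma_j+\sqrt{96\cdot2^j/A^{j+1}}+A^{-j-1}.$$

*Proof.* Fix a $(j+1)$-pass algorithm ALG for $\mathcal D_{j+1}(\theta)$. The *blank stream* is the stream before step 4; it depends only on $J$. Let $\Pi$ be the transcript, including random coins and memory contents, at the moment ALG leaves block $J$ in its first pass.

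*ALG learns little.* The first $J$ blocks of the blank stream agree with those of one reference stream, namely the blank stream for $J=k_j$. On the reference stream, ALG makes at most $\rho H$ pulls in total. Averaging over $J$, the blank run therefore makes at most $\rho H/k_j$ expected pulls while block $J$ arrives in the first pass.

The blank run is independent of $S$ given $J$. So the expected number of its pulls in $\Pi$ on positions of $S$ is at most $(n_j/s_j)\,\rho H/k_j$. Step 4 changes each of these means by at most $g_j+h_j\le2g_j$.

Apply Proposition 2.2 for each fixed $J$, $S$ and inner instance, and then average. The average divergence of the blank law of $\Pi$ from its real law is at most

$$24g_j^2\cdot\frac{n_j}{s_j}\cdot\frac{\rho H}{k_j}=\frac{192\cdot2^j}{A^{j+1}}.$$

By Jensen's inequality, the average total variation distance is at most $\sqrt{96\cdot2^j/A^{j+1}}$.

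*ALG stores no inner arm.* By the same independence, the blank run leaves block $J$ with a position of $S$ in memory with probability at most $mn_j/s_j\le A^{-j-1}$.

*The reduction.* Define a hybrid run that uses the blank stream in the first pass and the real stream afterwards. It gives up if it leaves block $J$ in the first pass with a position of $S$ in memory. For any other value of $\Pi$, no position of $S$ can be pulled again before the second pass. The hybrid and real runs then have the same conditional law. So the hybrid's success probability is below the real one by at most the sum of the two error terms.

For fixed $J$ and $S$, the hybrid is a $j$-pass algorithm for $\mathcal D_j(\theta')$. It simulates the first pass, and all arms outside $S$, with its own coins. It stores at most $m$ inner arms and makes at most $\rho H$ pulls. It therefore succeeds with probability at most $\sigma_j$. ∎

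Since $A\ge10^5$, the error terms sum to less than $0.04$. Thus $\sigma_P<1/3$, which proves Theorem 2. ∎

### 3.2 The Doubly Logarithmic Term

The second term of Theorem 1 is needed even without a memory limit. We reduce from a test on a single arm and use disjoint ranges of stopping times, following the approach of [CL15].

**Lemma 3.3.** *For sufficiently large $n$ and $H\ge n^2$, we have $T(n,m,P,H)=\Omega(H\log\log n)$ for all $m$ and $P$.*

*Proof.* Let $K=\lfloor\sqrt{\log n}\rfloor$ and $W=\sum_{t=1}^KK^t$. For $t\in[K]$, let $\epsilon_t^2=100K^{t+1}/H$. For large $n$, we have $K\ge100$, $W\le n$ and $\epsilon_t\le1/4$. A *random arm* is a Bernoulli arm that has mean $1/2-\epsilon_t$ with probability $K^t/W$.

Given a correct algorithm with budget $T\ge1$, we test an unknown arm as follows. Place it at a uniform position among the first $W$. Fill the other $W-1$ of these positions with independent random arms, and give the last $n-W$ arms mean $0$. Run the algorithm, and accept if it outputs the unknown arm.

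Let $\sigma$ count the pulls of the unknown arm. Let $Q_0$ and $Q_t$ be the laws of the test when its mean is $1/2$ and $1/2-\epsilon_t$, respectively.

Under $Q_0$, the random arms contribute at most $\sum_tK^t/\epsilon_t^2=H/100$ to $H(I)$ in expectation. The last arms contribute at most $4n\le H/2$. So $H(I)\le H$ with probability at least $0.98$, and $Q_0(\text{reject})\le0.4$.

If the unknown arm is itself a random arm, its position is independent of the run. This gives

$$\sum_tK^t\,Q_t(\text{accept})\le1,\qquad\sum_tK^t\,\mathbb E_t[\sigma]\le T.$$

Put $x=200T/H$. The second inequality says that $\sum_t\epsilon_t^2\,\mathbb E_t[\sigma]\le Kx/2$. Hence at least $K/2$ indices satisfy $\epsilon_t^2\,\mathbb E_t[\sigma]\le x$. For each of them, let

$$F_t=\{\text{reject, and }10^{-3}<\epsilon_t^2\sigma\le10x\}.$$

We have $Q_t(\text{accept})\le0.01$ and $Q_t(\epsilon_t^2\sigma>10x)\le0.1$. The event $\{\text{reject},\ \epsilon_t^2\sigma\le10^{-3}\}$ depends only on the coins of the test and the first $\lfloor10^{-3}/\epsilon_t^2\rfloor$ rewards of the unknown arm. By Proposition 2.2, its $Q_t$-probability is at most $0.4+\sqrt{0.003}<0.46$. Hence $Q_t(F_t)\ge0.4$.

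Since $D_{\rm KL}(Q_t\|Q_0)\le6x$, Proposition 2.2 now yields $Q_0(F_t)\ge e^{-15x-2}$. If $x\le10^{-4}K$, the events $F_t$ are disjoint, so $(K/2)e^{-15x-2}\le1$. In either case, $x=\Omega(\log K)=\Omega(\log\log n)$. ∎

Theorem 2 with $\eta=1$ and Lemma 3.3 together prove the lower bound in Theorem 1. When $c_1R^*<1$, Lemma 3.3 alone is enough.

## 4 The Algorithm

Throughout this section we assume $H\ge n$, which changes $H$ by a factor of at most two.

### 4.1 A High-level Overview

Only one number is carried from a pass to the next: a threshold $\tau$ below $\mu^*$. We measure its quality as follows.

**Definition 4.1.** A number $\tau\le\mu^*$ is an *$(a,h,M)$-anchor* if there is a set $E$ of at most $a$ *exceptional* arms such that $\mu_i<\tau+h$ for all $i\notin E$, and $\sum_{i\notin E}(\tau+h-\mu_i)^{-2}\le M$.

An anchor remains one if $a$, $h$ or $M$ is increased. The parameters $a$ and $h$ play the roles of the size and the range in the lower bound.

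A pass samples each arm with probability $q$ and resolves means to precision $w$. The promise $H(I)\le H$ limits how many arms can crowd just below $\mu^*$. So when too many sampled arms lie near or above the threshold, it is safe to raise it.

Raising the threshold by $w$ costs about $qH$ pulls, and a sampled exceptional arm costs about $w^{-2}$. A pass thus costs about $qHh/w+qa/w^2$. It replaces $(a,h)$ by roughly $(1/q,w)$. Setting both cost terms to $RH$ runs the recursion of the lower bound backwards. Memory is used only in the last two passes.

### 4.2 The Formal Description

Define

$$f_w(x)=\frac1{\max\{w,x\}^2},\qquad\Phi_w(y)=\sum_{i=1}^nf_w(y-\mu_i).$$

Both functions are continuous and non-increasing. The promise gives $\Phi_w(\mu^*)\le H+w^{-2}$. We fix $C_0=257$ and $c=4C_0$. The error parameter $\gamma$ always lies in $(0,1/2]$.

> **PROBE$(\tau,w,\gamma)$, applied to one arm**
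>
> Let $r_\ell=2^\ell w$ and $\lambda_\ell=\log(2(\ell+1)^2/\gamma)$. Let $L\ge0$ be the least integer with $r_L^2\ge n/H$.
>
> 1. For $\ell=L,L-1,\dots,0$: let $X_\ell$ be the average of $\lceil\lambda_\ell/r_\ell^2\rceil$ fresh pulls. If $X_\ell\le\tau-2r_\ell$, *reject* the arm at level $\ell$ and return $U=\tau-r_\ell$.
> 2. If the arm was never rejected, it *survives*. Its level is $0$, and we return $U=X_0+w$.

An arm of level $\ell$ always has $U\ge\tau-r_\ell$.

> **SWEEP$(\tau_0,q,w,\gamma)$, one pass over the stream**
>
> Let $b=(c/\gamma)(qH+w^{-2})$. For $i=1,\dots,n$:
>
> 1. Sample arm $i$ with probability $q$. If it is sampled, let $U_i=\mathrm{PROBE}(\tau_{i-1},w,\gamma)$.
> 2. Let $\tau_i$ be the least $y\ge\tau_0$ with $\sum_{k\le i,\ k\text{ sampled}}f_w(y-U_k)\le b$.

The thresholds $\tau_i$ are non-decreasing. Each pass of the algorithm is a SWEEP of one of three types.

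- A **scanning pass** requires $qw^2H\ge1$. It feeds each survivor, on arrival, to $\mathrm{MAX}(w,\gamma)$. If MAX returns $z$ (which is $0$ when there is no survivor), the pass outputs $\tau'=\max\{\tau_n,z\}$.
- A **refining pass** requires $m\ge2c/\gamma$ and uses $w^2=\gamma m/(2cqH)$. It stores the sampled arms with the $m$ largest values $U_i$. At the end, it computes $V_i=\mathrm{PROBE}(\tau_0,v,\gamma)$ for each stored arm, where $v=(qH)^{-1/2}$. It outputs the least $\tau'\ge\tau_n$ with $\sum_{i\text{ stored}}f_v(\tau'-V_i)\le b$, and clears the memory.
- The **final pass** uses $q=1$ and $w^2=\gamma m/(2cH)$. It stores the arms with the $m$ largest values $U_i$.

> **The main algorithm**
>
> Let $R=400cR^*$, $n_0=1$ and $k_{-1}=0$. For $j\ge0$, define (for this section only)
> $$k_j=4^{-j}Rn_j,\quad s_j=n_j\max\{m,k_{j-1}\},\quad n_{j+1}=k_js_j,\quad\gamma_j=2^{-j}/100.$$
> Start with the threshold $0$. For $j=P-1,\dots,0$, run pass $j$ from the latest threshold, with $q=1/n_j$ and $\gamma=\gamma_j$:
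>
> 1. If $j\ge1$ and $k_{j-1}\ge m$, run a scanning pass with $w^2=s_j/H$.
> 2. If $j\ge1$ and $k_{j-1}<m$, run a refining pass.
> 3. If $j=0$, run the final pass.
>
> If one arm is stored, output it. Otherwise, run the algorithm again on the stored arms, with the same $H$, memory parameter $1$, and enough simulated passes that the new value of $R^*$ is at most $2$.

The last step takes place in memory and does not read the stream.

### 4.3 The Formal Analysis

We imagine that all the averages $X_\ell$ of a probe are drawn in advance. A probe is *accurate* if $X_\ell\ge\mu-r_\ell$ for every $\ell$. This event does not depend on $\tau$.

**Claim 4.2.** *For a probe of an arm with mean $\mu$:*

1. *It is accurate with probability at least $1-\gamma$, and in that case $U\ge\mu$.*
2. *If the arm has level $\ell$, the probe makes at most $1+10\lambda_\ell/r_\ell^2$ pulls. Also, $\lambda_\ell/r_\ell^2\le\lambda_0/w^2$.*
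3. *For every $y\ge\tau$, we have $\mathbb E[f_w(y-U)]\le C_0f_w(y-\mu)+H/n$.*

*Proof.* For item 1, Proposition 2.1 bounds the failure probability by $\sum_\ell e^{-2\lambda_\ell}\le\gamma$. An arm of level $\ell$ has $U\ge X_\ell+r_\ell$.

For item 2, note that $1\le\lambda_{\ell+1}\le2\lambda_\ell$, so $\lambda_\ell/r_\ell^2$ at least halves as $\ell$ increases by one. The case $L=0$ is immediate. If $L\ge1$, then $r_L\le2$, so rounding up costs a factor of at most $5$ at each level.

For item 3, let $D=y-\mu$. If $D\le16w$, then $f_w(y-U)\le w^{-2}\le256f_w(D)$. So assume $D>16w$. Outcomes with $y-U\ge D/16$ contribute at most $256/D^2$. Rejection at level $L$ contributes at most $r_L^{-2}\le H/n$. Every remaining outcome has $U>y-D/16$ and is of one of two kinds.

- *Rejection at a level $\ell<L$.* Then $r_\ell\le y-U<D/16$, and $f_w(y-U)\le r_\ell^{-2}$. The arm passed level $\ell+1$, so $X_{\ell+1}>\tau-4r_\ell=U-3r_\ell>\mu+D/2$. This has probability at most $\exp(-D^2/(8r_\ell^2))$.
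- *Survival.* Then $f_w(y-U)\le r_0^{-2}$ and $X_0=U-w>\mu+D/2$. This has probability at most $\exp(-D^2/(8r_0^2))$.

Since $e^{-x}\le x^{-2}$ for $x>0$, these outcomes contribute at most $2\sum_{r_\ell<D/16}64r_\ell^2/D^4\le1/D^2$. ∎

We next bound the cost of a pass.

**Lemma 4.3 (Sample Complexity).** *If $\tau_0$ is an $(a,h,M)$-anchor, the expected number of pulls of SWEEP, including those of MAX, is*

$$O\Big(\lambda_0\Big(\frac{bh}w+\frac{qa}{w^2}\Big)+\lambda_L\,q\,(M+H)\Big).$$

*Proof.* Charge $\lambda_\ell/r_\ell^2$ to each sampled arm of level $\ell$. The survivors do not depend on the pulls of MAX, so Proposition 2.4 applies after conditioning on them. Together with Claim 4.2, it bounds the expected number of pulls by a constant times the expected total charge, plus $O(qn)=O(qH)$.

Exceptional arms are charged at most $qa\lambda_0/w^2$ in expectation. Let $Y=\tau_0+h$. Call any other sampled arm $i$, of level $\ell$, *early* if $\tau_{i-1}+r_\ell\le Y$, and *late* otherwise.

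*Early arms.* Fix $\ell$. The thresholds $\tau_{i-1}$ of the early arms of level $\ell$ lie in $[\tau_0,Y-r_\ell]$. This range is covered by $\lfloor h/r_\ell\rfloor$ intervals of length $r_\ell$.

Suppose that $t$ such arms have their thresholds in one interval, and let $i$ be the last of them. Each earlier one, say $k$, has $\tau_{i-1}-U_k\le2r_\ell$. The definition of $\tau_{i-1}$ then gives $(t-1)/(4r_\ell^2)\le b$. Since $bw^2\ge1$, we get $t\le5br_\ell^2$. The total charge of early arms is therefore at most

$$\sum_\ell\frac h{r_\ell}\cdot5b\lambda_\ell=O(\lambda_0bh/w).$$

*Late arms.* Let $y_i=\max\{Y,\tau_{i-1}\}$, which is determined before arm $i$ arrives. A late arm of level $\ell$ has $y_i-U_i\le2r_\ell$, so its charge is at most $4\lambda_Lf_w(y_i-U_i)$. By Claim 4.2(3), the expected total charge of late arms is at most

$$4\lambda_Lq\sum_{i\notin E}\big(C_0(Y-\mu_i)^{-2}+H/n\big)=O(\lambda_Lq(M+H)).\qquad∎$$

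**Lemma 4.4 (Soundness).** *If $\tau_0\le\mu^*$, then $\tau_n\le\mu^*$ with probability at least $1-\gamma$.*

*Proof.* Let $Z$ be the sum of $f_w(\mu^*-U_i)$ over the sampled arms with $\tau_{i-1}\le\mu^*$. By Claim 4.2(3),

$$\mathbb E[Z]\le q\big(C_0(H+w^{-2})+H\big)\le\gamma b.$$

If the threshold ever exceeds $\mu^*$, then the first such step shows that $Z>b$. Markov's inequality finishes the proof. ∎

To show progress, call an arm *good* if it is sampled and its probe is accurate. These events are independent across arms, and each has probability at least $q/2$.

**Claim 4.5.** *Let $u^2b\ge2/\gamma$, and let $x_i\in[0,u^{-2}]$ satisfy $\sum_ix_i\ge10b/q$. Select the indices independently, each with probability at least $q/4$. Then the selected $x_i$ sum to more than $b$ with probability at least $1-\gamma$.*

*Proof.* The sum $G$ has $\mathbb EG\ge2.5b$ and $\mathrm{Var}(G)\le u^{-2}\,\mathbb EG$. By Chebyshev's inequality, $\Pr(G\le\mathbb EG/2)\le4/(u^2\,\mathbb EG)\le\gamma$. ∎

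Both $u=w$ and $u=v$ satisfy $u^2b\ge2/\gamma$.

**Lemma 4.6 (Progress).** *Suppose $\tau_0\le\mu^*$. With probability at least $1-4\gamma$, a scanning or refining pass outputs a $\big(\frac{40c}{\gamma q},\,h',\,\frac{40cH}\gamma\big)$-anchor. Here $h'=7w$ for a scanning pass, and $h'=v$ for a refining pass.*

*Proof.* Both types have $qw^2H\ge1$, so $b/q\le2cH/\gamma$.

*Scanning pass.* Let $E$ consist of the top $\lceil2/(q\gamma)\rceil$ arms, or of all arms if there are fewer. Each of the following four events fails with probability at most $\gamma$.

1. $\tau_n\le\mu^*$, by Lemma 4.4.
2. MAX succeeds, by Proposition 2.4.
3. $E$ contains all arms, or $E$ contains a good arm. Indeed, $(1-q/2)^{2/(q\gamma)}\le\gamma$.
4. $\Phi_w(\tau_n)\le10b/q$.

Event 4 is automatic unless there is a point $y$ with $\Phi_w(y)=10b/q$. Fix such a $y$. Good arms have $U_i\ge\mu_i$, so Claim 4.5 gives $\sum_{i\text{ sampled}}f_w(y-U_i)>b$ with probability at least $1-\gamma$. This forces $\tau_n>y$, which implies event 4.

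Events 1 and 2 give $\tau'\le\mu^*$. Consider a good arm $k\in E$. If it is rejected, then $\mu_k\le\tau_n$. If it survives, then $\mu_k\le z+6w$. So every $i\notin E$ has $\mu_i\le\tau'+6w$, and hence $\tau'+7w-\mu_i\ge\max\{w,\tau_n-\mu_i\}$. Event 4 now bounds the sum in Definition 4.1.

*Refining pass.* Here $v\le w$ and $w^2b=m/2+c/\gamma\le m$. Each sampled arm with $U_i>\tau_n-w$ contributes $w^{-2}$ to the sum that defines $\tau_n$. So there are at most $m$ such arms, and all of them are stored.

Imagine that $V_i$ is drawn in advance for every arm. By Claim 4.2(3),

$$\mathbb E\Big[\sum_{i\text{ sampled}}f_v(\mu^*-V_i)\Big]\le q\big(C_0(H+v^{-2})+H\big)\le\gamma b.$$

Stored arms are sampled. By Markov's inequality and Lemma 4.4, $\tau'\le\mu^*$ with probability at least $1-2\gamma$.

We next show that $\Phi_v(\tau')\le20b/q$ with probability at least $1-\gamma$. As before, it suffices to fix $y$ with $\Phi_v(y)=20b/q$ and to show that $\tau'>y$. There are two cases.

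- *The arms with $\mu_i\le y-w$ contribute at least half of $\Phi_v(y)$.* For these arms, $f_v(y-\mu_i)=f_w(y-\mu_i)$. Claim 4.5 gives $\tau'\ge\tau_n>y$, as above.
- *The arms with $\mu_i>y-w$ contribute at least half.* Select those that are good and whose second probe is also accurate. By Claim 4.5, their terms $f_v(y-V_i)\ge f_v(y-\mu_i)$ sum to more than $b$ with probability at least $1-\gamma$. If $\tau_n>y$, we are done. Otherwise, every selected arm has $U_i\ge\mu_i>\tau_n-w$ and is stored. This forces $\tau'>y$.

Finally, let $E=\{i:\mu_i>\tau'\}$. Then $|E|\le v^2\Phi_v(\tau')\le40c/(\gamma q)$. Every other arm has $\tau'+v-\mu_i\ge\max\{v,\tau'-\mu_i\}$. So the sum in Definition 4.1 is at most $\Phi_v(\tau')\le40cH/\gamma$. ∎

**Lemma 4.7 (Completeness).** *If $\tau_0\le\mu^*$, the final pass ends with the best arm in memory with probability at least $1-3\gamma$.*

*Proof.* With probability at least $1-2\gamma$, we have $\tau_n\le\mu^*$ and the best arm has $U\ge\mu^*$. Call a suboptimal arm $i$ a *rival* if $\tau_{i-1}\le\mu^*$ and $U_i\ge\mu^*$. A rival has $w^2f_w(\mu^*-U_i)=1$. By Claim 4.2(3), the expected number of rivals is at most $w^2(C_0H+H)\le\gamma m$. So there are fewer than $m$ rivals with probability at least $1-\gamma$. On these events, the best arm is kept however ties are broken. ∎

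**Proof of Theorem 3.** Write $N_j=N_j(R^*)$. We first show by induction that $n_j\ge16^jN_j$. The bound on $n_j$ gives $k_j\ge16R^*N_j$, and therefore

$$n_{j+1}=k_jn_j\max\{m,k_{j-1}\}\ge16^{j+1}N_{j+1}.$$

In particular, $n_P\ge n$ by Claim 2.3, and $k_j\ge N_1\ge m$ for $j\ge1$. So a refining pass occurs only when $j=1$ and $m>R\ge2c/\gamma_1$. Scanning passes have $qw^2H=s_j/n_j\ge1$. All the requirements are thus met. Moreover, pass $j$ of any type has

$$w^2=\Theta(s_j/H),\qquad b=O(2^jH/n_j),\qquad\lambda_0=O(j+1),\qquad\lambda_L=O(j+1+\log\log n).$$

The last estimate holds because $w^2=\Omega(1/H)$ gives $L=O(\log n)$.

*Correctness.* The invariant is that pass $j$ starts from an $(a,h,M)$-anchor with

$$a=\frac{40c\,n_{j+1}}{\gamma_{j+1}},\qquad h=7\sqrt{\frac{k_jn_{j+1}}H},\qquad M=\frac{40cH}{\gamma_{j+1}}.$$

It holds for $j=P-1$, with every arm exceptional. For $j\ge1$, Lemma 4.6 carries it from pass $j$ to pass $j-1$. Indeed, a scanning pass has $w^2=k_{j-1}n_j/H$, and a refining pass has $v^2=n_1/H\le k_0n_1/H$. With Lemma 4.7, the invariant holds throughout and the best arm ends in memory, except with probability $\sum_j4\gamma_j\le0.08$.

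*Pulls.* Under the invariant, $n_{j+1}=k_js_j$ gives $h/w=O(k_j)$. Hence

$$\frac{bh}w+\frac{qa}{w^2}=O\Big(\frac{2^jHk_j}{n_j}\Big)=O(2^{-j}RH),\qquad q(M+H)=O(8^{-j}H).$$

The second probes of a refining pass add $O(n+mH/n_1)=O(H)$ pulls. Sum Lemma 4.3 over $j$. The passes that start before the first failure make $O(H(R^*+\log\log n))$ pulls in expectation.

*The last step.* If the stored arms include the best arm, they form an instance of complexity at most $H$. The analysis above applies to it with memory parameter $1$. So the last step fails with probability at most $0.08$. Up to its first failure, it makes $O(H(1+\log\log n))$ pulls in expectation.

Finally, halt the algorithm at ten times the sum of the two bounds on the expectation. By Markov's inequality, this adds at most $0.1$ to the failure probability. The total is at most $0.26<1/3$. ∎

This also completes the proof of Theorem 1.

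### 4.4 Proof of Theorem 4

Let $G=\sum_{i\ge2}\Delta_{[i]}$. In the first pass, pull every arm $\lceil2H/n\rceil$ times, and let $X$ be the average of all the rewards. This takes $O(H)$ pulls, and $\mathbb E[X]=\mu^*-G/n$. By Proposition 2.1, $|X+G/n-\mu^*|\le H^{-1/2}$ except with probability $2e^{-4}<0.04$.

On this event, $\tau=X+G/n-H^{-1/2}$ is a $(1,2H^{-1/2},H)$-anchor whose only exceptional arm is the best arm. Run the final pass from $\tau$, with $m=1$ and $\gamma=1/100$. By Lemmas 4.3 and 4.7, it makes $O(H\log\log n)$ pulls in expectation and keeps the best arm with probability at least $0.97$. Halting at ten times the bound on the expectation leaves a failure probability below $1/3$. ∎

**Remark 4.8.** Exact gaps let every pull of every arm contribute to one estimate of $\mu^*$. In the distribution of Theorem 2, once the outermost $J$ is fixed, the arms outside the inner instance say nothing more about $\mu^*$. This explains why an arbitrarily small constant relative error in the gaps raises the number of passes from two to $\Theta(\log\log n)$, for $H\ge n^2$ and polylogarithmic memory and overhead.
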